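# Distributed SGD with Compressed Sensing Needs No Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed optimization in which edge devices compress their stochastic gradients with one fixed sensing matrix $\Phi$. In the method of Tang, Ramanathan, Zhang and Li, the server then runs sparse recovery and error feedback. We ask whether either step is needed, and show that neither is when the objective has approximately sparse gradients. It suffices to step along $\Phi^\top$ times the received message, although this is a very poor estimate of the gradient. For every matrix with the restricted isometry property, this method satisfies the classical nonconvex bound for uncompressed SGD, with asymptotically the same constants and step sizes. It also admits Nesterov acceleration on convex problems. Finally, for every sensing matrix, no decoder can improve its worst-case limiting accuracy on convex problems.

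## 1 Introduction

When a large model is trained by many edge devices and a central server, communication is often the bottleneck. Common remedies are local updates [2], quantization [3], sparsification [4] and linear compression. In linear compression, a device uploads $\Phi g\in\mathbb R^Q$ in place of its gradient $g\in\mathbb R^d$, where $Q\ll d$. Such methods fall into two categories, according to what the server does with the averaged message.

The first category recovers the large entries of the gradient by a nonlinear decoder. Count sketch is used in [5, 6]. Tang et al. [1] use compressed sensing, so that one matrix can serve for the whole run. Their theorem requires the gradient *plus the accumulated error* to stay approximately sparse, and they report that this is hard to check and can fail in practice. In zeroth-order optimization, [7, 8] assume instead that all gradients of the objective are approximately sparse, and again decode at every step.

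The second category just multiplies the message by $\Phi^\top$. The result is typically $\sqrt{d/Q}$ times longer than the gradient, and the general analysis loses a factor $d/Q$ in the number of rounds, even with a new matrix in each round [9]. Sharper bounds use the spectrum of the Hessian or of a smoothness matrix [10–12], or require the objective to depend only on a fixed low-dimensional subspace [13, 14]. With a fixed matrix, the method is the random subspace training of Li et al. [15], brought to federated learning by Melas-Kyriazi and Wang [16]. The guarantee in [16] is for convex functions, and assumes that a random subspace contains a good point.

It may therefore seem that a decoder is what turns gradient sparsity into fast convergence. *If the gradients are sparse enough to be decoded, does the server need to decode them?*

**Our Contributions.** We keep the uploads of [1], remove the decoder and the error feedback, and assume approximate sparsity only of the true global gradient. The resulting update is that of [15, 16]. The guarantees are, to our knowledge, new.

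- On nonconvex problems, the method matches the classical bound for uncompressed SGD (Theorem 1). For sparsity level $s$, a matrix with $O(s\log(ed/s))$ rows suffices, for all objectives and any number of rounds. Sparsity on a sublevel set is enough (Corollary 1).
- On convex problems, an accelerated version has rate $O(1/T^2+\text{noise}/\sqrt T)$, plus a term for the deviation from sparsity (Theorem 2).
- For every matrix, the worst-case limiting error on convex problems equals the minimax error over all servers (Theorem 3). The number of rows and the deviation terms above are optimal up to constants (Corollary 2).

The main step is a descent lemma for the restriction of the objective to the row space of $\Phi$. This restriction can have curvature of order $d/Q$, yet it behaves like a function with the original smoothness constant. We derive the lemma from the multidirectional mean value inequality of Clarke and Ledyaev [17].

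**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $e_j$ is the $j$th coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. A positive number divided by zero is $+\infty$.

## 2 Problem Setup

There are $n$ devices, and device $i$ can query an unbiased stochastic gradient of $f_i:\mathbb R^d\to\mathbb R$. Starting from $x_0$, the goal is to minimize $f=\frac1n\sum_i f_i$.

A matrix $\Phi\in\mathbb R^{Q\times d}$ is fixed in advance. In round $t$, device $i$ samples a stochastic gradient $g_i(t)$ at a common point $x(t)$ and uploads $\Phi g_i(t)$. The server receives
$$\tilde y(t)=\Phi g(t)+w(t),\qquad g(t)=\frac1n\sum_i g_i(t),$$
where $w(t)$ is channel noise.

By a *server* we mean any rule, possibly randomized, that chooses the points $x(t)$ and an output $\hat x$ from $\Phi$, the problem parameters and the messages received. This includes the algorithm of [1] with any decoder.

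## 3 Algorithm

> **Algorithm 1: Compressed SGD without decoding**
>
> Set $u(1)=0\in\mathbb R^Q$. For $t=1,\dots,T$:
> 1. The server broadcasts $u(t)$.
> 2. Each device forms $x(t)=x_0+\Phi^\top u(t)$ and uploads $\Phi g_i(t)$.
> 3. The server sets $u(t+1)=u(t)-\eta\tilde y(t)$.

Equivalently, $x(t+1)=x(t)-\eta\Phi^\top\tilde y(t)$. Messages in both directions have length $Q$. The server needs $O(Q)$ memory and $O(Q)$ operations per round, and the devices keep no state between rounds.

### 3.1 Preliminaries on Compressed Sensing

**Definition 1.** $\Phi$ has the $(K,\delta)$-restricted isometry property (RIP), where $0\le\delta<1$, if $(1-\delta)\|h\|^2\le\|\Phi h\|^2\le(1+\delta)\|h\|^2$ for every $h$ with at most $K$ nonzero entries.

For fixed $\delta$, a normalized Gaussian matrix with $O(K\log(ed/K))$ rows has this property with high probability [18]. So do the subsampled orthogonal transforms used in [1], with additional logarithmic factors [19]. The following consequence is standard (cf. [20]).

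**Lemma 1.** If $\Phi$ has the $(K,\delta)$-RIP, then for all $h\in\mathbb R^d$,
$$\big|\,\|\Phi h\|-\|h\|\,\big|\le\delta\|h\|+2\|h\|_1/\sqrt K.$$

*Proof.* Split $h$ into blocks $h_0,h_1,\dots$ of $K$ entries in order of decreasing magnitude. Then $m:=\sum_{j\ge1}\|h_j\|\le\|h\|_1/\sqrt K$, and
$$\sqrt{1-\delta}\,(\|h\|-m)-\sqrt{1+\delta}\,m\le\|\Phi h\|\le\sqrt{1+\delta}\,(\|h\|+m).$$
Now use $\sqrt{1-\delta}+\sqrt{1+\delta}\le2$. ∎

### 3.2 Details of Algorithm Design

**The restricted objective.** Algorithm 1 is SGD on
$$F(u)=f(x_0+\Phi^\top u),\qquad \nabla F(u)=\Phi\nabla f(x_0+\Phi^\top u).$$
With centered noise, the message $\tilde y(t)$ is an unbiased estimate of $\nabla F(u(t))$, so there is no compression bias to feed back. The difficulty is that $F$ can be far less smooth than $f$ (Section 4.1).

**Acceleration.** For convex problems we apply Nesterov's method [21, 22] to $F$. *Algorithm 2* uses the same device steps as Algorithm 1. Its server starts from $q(0)=z(0)=0$ and computes
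$$u(t)=\frac{(t-1)q(t-1)+2z(t-1)}{t+1},\qquad q(t)=u(t)-\eta\tilde y(t),\qquad z(t)=z(t-1)-\frac{\eta t}{2}\tilde y(t).$$
The output is $\hat x=x_0+\Phi^\top q(T)$.

### 3.3 Theoretical Analysis

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, and $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$ and $\Delta>0$.

**Assumption 2.** There are $s\ge1$ and $\tau\ge0$ such that
$$\|\nabla f(x)\|_1\le\sqrt s\,\|\nabla f(x)\|+\tau\qquad\text{for all }x.$$

**Assumption 3.** Conditionally on the past, $\zeta(t):=\tilde y(t)-\Phi\nabla f(x(t))$ has mean zero and second moment at most $\nu^2$.

For $\tau=0$, Assumption 2 reads $\operatorname{sp}(\nabla f(x))\le s/d$ in the sparsity metric of [1]. It follows from the power-law compressibility assumed in [7]. The slack $\tau$ also admits every objective with $\ell_1$-bounded gradients, such as a linear model with a Lipschitz loss and $\ell_1$-bounded features. The large coordinates may change with $x$, and the local gradients and the noise may be dense.

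Throughout, for a matrix with the $(K,\delta)$-RIP, we write
$$\theta=\sqrt{s/K},\qquad \varepsilon=\delta+\sqrt\theta,\qquad b=\tau/\sqrt s,\qquad \hat L=(1+\varepsilon)^2L.$$
The analysis rests on the following lemma, proved in Appendix A.

**Lemma 2 (descent lemma).** Under Assumptions 1 and 2, if $\varepsilon\le1/10$, then for all $u,v\in\mathbb R^Q$,
$$\big|F(u+v)-F(u)-\langle\nabla F(u),v\rangle\big|\le\frac{\hat L}{2}\|v\|^2+5\theta\big(\|\nabla F(u)\|+b\big)\|v\|.\tag{1}$$

**Theorem 1.** There is an absolute constant $c_0\in(0,1/10]$ with the following property. Let Assumptions 1–3 hold, and let $\Phi$ have the $(K,\delta)$-RIP with $\varepsilon\le c_0$. For every $T\ge1$ and $0<\eta\le2/L$, Algorithm 1 satisfies
$$\Big(1-\frac{\eta L}2-C\varepsilon\Big)\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x(t))\|^2\le\frac{\Delta}{\eta T}+\Big(\frac12+C\varepsilon\Big)\eta L\nu^2+C\varepsilon\frac{\tau^2}{s}.\tag{2}$$
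In particular, $\eta=\min\{1/L,\sqrt{\Delta/(LT\nu^2)}\}$ gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x(t))\|^2\le C\Big(\frac{L\Delta}T+\nu\sqrt{\frac{L\Delta}T}+\frac{\tau^2}s\Big).$$

Setting $\varepsilon=0$ in (2) gives exactly the classical bound for uncompressed SGD with variance $\nu^2$ [23]. Any fixed $\varepsilon>0$ can be achieved with $O_\varepsilon(s\log(ed/s))$ rows.

**Corollary 1.** In Theorem 1, suppose Assumption 2 holds only on $\{x:f(x)-f^*\le2H\}$, where $H\ge\Delta$. Take $\eta=\min\{1/(5L),\sqrt{\Delta/(LT\nu^2)},\Delta/(Tb^2)\}$. With probability at least $1-C\Delta/H$,
$$\min_{t\le T}\|\nabla f(x(t))\|^2\le\frac H\Delta\Big(\frac{5L\Delta}T+\nu\sqrt{\frac{L\Delta}T}+\frac{\tau^2}s\Big).$$

**Theorem 2.** Let Assumptions 1–3 hold, and let $\Phi$ have the $(K,\delta)$-RIP with $\varepsilon\le1/10$. Suppose $f$ is convex and has a minimizer $x^*$ with $\|x^*-x_0\|\le R$, where $R>0$. With $\eta=\min\{1/(2L),R/(T^{3/2}\sqrt{\nu^2+b^2})\}$, Algorithm 2 satisfies
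$$\mathbb E f(\hat x)-f^*\le\frac{16LR^2}{T^2}+\frac{9\nu R}{\sqrt T}+\frac{10\tau R}{\sqrt s}.$$

No sparsity of $x^*-x_0$ is assumed.

The terms involving $\tau$ do not vanish as $T$ grows, and one might hope that a decoder reduces them. The next theorem rules this out for every matrix and every notion of sparsity.

**Theorem 3.** Let $\Phi$ be any matrix. Let $\mathcal G\subseteq\mathbb R^d$ be nonempty and closed, with $\lambda\mathcal G\subseteq\mathcal G$ for $|\lambda|\le1$. Let $\mathcal F$ be the class of convex $L$-smooth functions with all gradients in $\mathcal G$ and a minimizer within distance $R$ of $x_0$. Put
$$\rho=\min\Big\{LR,\ \sup_{h\in\mathcal G\cap\ker\Phi}\|h\|\Big\},\qquad E^*=\rho R-\frac{\rho^2}{2L}.$$
In the absence of noise, the following hold.

(a) Every server, with any number of rounds, has $\sup_{f\in\mathcal F}\big(\mathbb Ef(\hat x)-f^*\big)\ge E^*$.

(b) Algorithm 1 with $0<\eta\le1/(L\|\Phi\|^2)$ has $\lim_t f(x(t))-f^*\le E^*$ for every $f\in\mathcal F$.

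**Corollary 2.** There is an absolute constant $C_1$ with the following property. For $1\le Q<d$, let $K_Q=\max\{1,Q/\log(ed/Q)\}$. Put $\varrho=\infty$ if $s\ge C_1K_Q$, and $\varrho=\tau/\sqrt{C_1K_Q}$ otherwise. For every $\Phi\in\mathbb R^{Q\times d}$ and every server, even without noise,
$$\sup_f\mathbb E\|\nabla f(\hat x)\|^2\ge\tfrac12\min\{\varrho^2,2L\Delta\},\qquad \sup_f\big(\mathbb Ef(\hat x)-f^*\big)\ge\tfrac12\min\{\varrho R,LR^2\}.$$
Both suprema are over $L$-smooth functions satisfying Assumption 2. In the first, $f(x_0)-f^*\le\Delta$. In the second, $f$ is convex with a minimizer within distance $R$ of $x_0$.

Thus no server has a nontrivial guarantee when $s\ge C_1K_Q$. When $s\le cK_Q$, a Gaussian matrix has the RIP with $K\asymp K_Q$. Since Assumption 2 remains true when $s$ is increased, we may apply Theorems 1 and 2 with $s\asymp K_Q$. Their last terms become $O(\tau^2/K_Q)$ and $O(\tau R/\sqrt{K_Q})$, matching Corollary 2.

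The proofs are given in Appendices B–D.

**Remark 1 (the noise level).** Let $\xi=g(t)-\nabla f(x(t))$ and $w(t)$ be conditionally centered, with second moments at most $G^2$ and $\sigma^2$. Then $\nu^2\le C(G^2+\sigma^2)$ in each of these cases:

- The coordinates of $\xi$ are uncorrelated, as in the synthetic test of [1]. Then $\mathbb E\|\Phi\xi\|^2\le(1+\delta)G^2$.
- $\mathbb E\|\xi\|_1^2\le KG^2$. This case follows from Lemma 1.
- The covariance of $\xi$ is always dominated by a fixed matrix $\Sigma$ of trace $G^2$, and $\Phi$ is random with $\mathbb E\Phi^\top\Phi=I$. The bound then holds with probability $0.99$, by Markov's inequality for $\operatorname{tr}(\Phi\Sigma\Phi^\top)$.

Noise aligned with the rows of $\Phi$ can make $\nu^2$ of order $G^2d/Q$. Also, unlike [1], we require centered channel noise, and it enters our bounds at order $T^{-1/2}$. Under our assumptions, no server can avoid the term $\nu R/\sqrt T$ (Appendix D).

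## 4 Test Cases

The following examples are worked out exactly, and we report no numerical experiments.

### 4.1 The restricted objective can have large curvature

Let $f(x)=\sin\psi(x)$, where $\psi(x)=x_1+d^{-2}\sum_{j\ge2}\cos(dx_j)$. Since $\|\nabla\psi\|_1\le2$ and $1\le\|\nabla\psi\|^2\le2$, Assumptions 1 and 2 hold with $L=3$, $s=4$ and $\tau=0$.

At $x_0=(\pi-(d-1)/d^2)e_1$, the Hessian of $f$ is $\operatorname{diag}(0,1,\dots,1)$. Hence $\nabla^2F(0)$ has trace at least $(1-\delta)(d-1)$, and an eigenvalue at least $(1-\delta)(d-1)/Q$. Bounds based on the smoothness of $F$, or on the Hessian trace, therefore lose a factor of order $d/Q$ that Theorem 1 avoids. The example also shows that the last term of (1) cannot be dropped.

### 4.2 It matters that the signals are gradients

Let $\Phi$ consist of $Q<d/2$ distinct rows of the orthogonal Walsh–Hadamard matrix, scaled by $\sqrt{d/Q}$. The vector $p=\Phi^\top\Phi e_1-e_1$ is orthogonal to $e_1$, and $\|p\|=\sqrt{d/Q-1}>1$. Put $a=e_1-p/\|p\|$ and $V(x)=\langle a,x\rangle e_1$. This vector field is $\sqrt2$-Lipschitz and has $1$-sparse values, which a decoder recovers exactly.

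The step $x\mapsto x-\eta V(x)$ multiplies $V(x)$ by $1-\eta$. The step $x\mapsto x-\eta\Phi^\top\Phi V(x)$ multiplies it by $1+\eta(\|p\|-1)$, and so diverges for every $\eta>0$.

### 4.3 It matters that sparsity holds on a region

Let $x_0=0$ and $f(x)=\frac12\|x-e_j\|^2$. The first gradient is $1$-sparse, so a decoding server finishes in one step. However, the squared lengths of the projections of $e_1,\dots,e_d$ onto the row space of $\Phi$ sum to at most $Q$. For some $j$, therefore, $\inf F\ge\frac12(1-Q/d)$. A decoder is useful when gradients are sparse only along a particular path.

## 5 Conclusion

When the gradients of the objective are approximately sparse, a fixed sensing matrix can be used with neither reconstruction nor error feedback. The method keeps the guarantees of uncompressed SGD and can be accelerated, and decoding cannot improve its worst-case limiting accuracy.

Our hypothesis concerns the objective on a region, whereas that of [1] concerns an internal sequence of their algorithm. We do not settle whether their algorithm converges under our hypothesis. Our constants are not optimized, and the model update we return is generally dense. Extending the results to constrained problems is a natural next step.

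## Appendix A. Auxiliary Results

The first lemma is a special case of the Clarke–Ledyaev inequality [17]. We include a proof. The length of $v$ plays no role in it.

**Lemma 3.** Let $\varphi\in C^1(\mathbb R^d)$, $v\in\mathbb R^d$ and $r,a\ge0$. Suppose $\langle\nabla\varphi(z),v\rangle\le r\|\nabla\varphi(z)\|+a$ for all $z$. Then, for all $x$,
$$\varphi(x+v)\le\max_{\|h\|\le r}\varphi(x+h)+a.$$

*Proof.* Fix $a'>a$. Let $(\lambda,h)$ maximize
$$\Psi(\lambda,h)=\varphi\big(x+\lambda v+(1-\lambda)h\big)-\lambda a'$$
over $0\le\lambda\le1$ and $\|h\|\le r$. Put $z=x+\lambda v+(1-\lambda)h$.

If $\lambda<1$, optimality in $h$ gives $\langle\nabla\varphi(z),h\rangle=r\|\nabla\varphi(z)\|$. If $\lambda=1$, neither $\Psi$ nor $z$ depends on $h$, so we may choose $h$ to satisfy the same identity. In both cases,
$$\partial_\lambda\Psi=\langle\nabla\varphi(z),v-h\rangle-a'\le a-a'<0.$$
This forces $\lambda=0$. Hence $\varphi(x+v)-a'=\Psi(1,h)\le\Psi(0,h)=\varphi(x+h)$. Let $a'\downarrow a$. ∎

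For $x=x_0+\Phi^\top u$, Lemma 1, Assumption 2 and the inequality $\delta+2\theta\le\varepsilon\le1/10$ give
$$\big|\,\|\nabla F(u)\|-\|\nabla f(x)\|\,\big|\le\varepsilon(\|\nabla f(x)\|+b),\qquad \|\nabla f(x)\|+b\le\tfrac{10}9(\|\nabla F(u)\|+b).\tag{3}$$

*Proof of Lemma 2.* Fix $x=x_0+\Phi^\top u$, and put
$$\Gamma=\|\nabla f(x)\|+b,\qquad\varphi(z)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle.$$
Assumption 2, applied at $z$ and at $x$, gives
$$\|\nabla\varphi(z)\|_1\le\sqrt s\,\big(\|\nabla f(z)\|+\|\nabla f(x)\|+2b\big)\le\sqrt s\,\big(\|\nabla\varphi(z)\|+2\Gamma\big).$$
By Lemma 1, $\|\Phi\nabla\varphi(z)\|\le(1+\varepsilon)\|\nabla\varphi(z)\|+4\theta\Gamma$. Therefore
$$|\langle\nabla\varphi(z),\Phi^\top v\rangle|\le r\|\nabla\varphi(z)\|+a,\qquad r=(1+\varepsilon)\|v\|,\quad a=4\theta\Gamma\|v\|.$$
Smoothness gives $|\varphi(x+h)|\le L\|h\|^2/2$. Applying Lemma 3 to $\varphi$ and to $-\varphi$, with displacement $\Phi^\top v$, yields
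$$|\varphi(x+\Phi^\top v)|\le Lr^2/2+a.$$
The left side is that of (1), and $4\Gamma\le5(\|\nabla F(u)\|+b)$ by (3). ∎

**Lemma 4.** Under the hypotheses of Lemma 2,
$$\|\nabla F(u+v)-\nabla F(u)\|\le6\hat L\|v\|+40\theta(\|\nabla F(u)\|+b).$$

*Proof.* Assume $v\ne0$. Write $E(u,v)$ for the expression inside the absolute value in (1). Put $\kappa(u)=5\theta(\|\nabla F(u)\|+b)$ and $D=\nabla F(u+v)-\nabla F(u)$. Choose $h$ with $\|h\|=\|v\|$ and $\langle D,h\rangle=\|D\|\|v\|$. We have
$$\langle D,h\rangle=E(u,v+h)-E(u,v)-E(u+v,h).$$
Bounding each term by (1) and dividing by $\|v\|$,
$$\|D\|\le3\hat L\|v\|+3\kappa(u)+\kappa(u+v)\le3\hat L\|v\|+4\kappa(u)+5\theta\|D\|.$$
Since $5\theta\le1/2$, the claim follows. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

The last term of (1) is of first order in the step. Applied to a single small step, it would give a noise error that does not vanish with $\eta$. We therefore apply (1) to windows of steps, within which the noise partly cancels. The windows occur only in the analysis.

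### Proof of Theorem 1

Put $\omega^2=\eta\hat L\nu^2$ and $B_0=\lceil\theta/(\eta\hat L)\rceil$. If $T\ge B_0$, divide the $T$ steps into consecutive windows with lengths in $[B_0,2B_0-1]$.

Fix a window with iterates $u_0,\dots,u_B$, and condition on the past at its start. Write
$$a=\|\nabla F(u_0)\|,\qquad S^2=a^2+b^2+\omega^2,\qquad\gamma=B\eta\hat L.$$
We claim that
$$\mathbb EF(u_B)-F(u_0)\le-\eta\Big(1-\frac{\eta\hat L}2-C\sqrt\theta\Big)\sum_{k<B}\mathbb E\|\nabla F(u_k)\|^2+B\eta\Big(\frac{\omega^2}2+C\sqrt\theta\,(\omega^2+b^2)\Big).\tag{4}$$

**Large steps: $\eta\hat L\ge\theta$.** Here $B=1$, and (1) gives
$$\frac{\mathbb EF(u_1)-F(u_0)}{\eta}\le-a^2+\frac{\eta\hat L}2(a^2+\nu^2)+5\theta(a+b)(a+\nu).$$
Since $\nu\le\omega/\sqrt\theta$, the last term is at most $C\sqrt\theta S^2$. This proves (4).

**Small steps: $\eta\hat L<\theta$.** Here $\theta\le\gamma\le4\theta$. Define
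$$D^2=\max_{k<B}\mathbb E\|\nabla F(u_k)-\nabla F(u_0)\|^2,\qquad W^2=\max_{k\le B}\mathbb E\|u_k-u_0\|^2.$$
Both are finite, because $\nabla F$ is Lipschitz. Minkowski's inequality and orthogonality of martingale differences give
$$W\le B\eta(a+D)+\eta\sqrt B\,\nu=B\eta Y,\qquad Y:=a+D+\omega/\sqrt\gamma.$$
By Lemma 4,
$$D\le6\gamma(a+D)+6\sqrt\gamma\,\omega+40\theta(a+b).$$
As $6\gamma\le24\theta\le1/2$, we obtain $D\le C\sqrt\theta S$. Consequently,
$$\frac1B\sum_{k<B}\mathbb E\|\nabla F(u_k)\|^2\le(a+D)^2\le a^2+C\sqrt\theta S^2.\tag{5}$$

Next apply (1) with $u=u_0$ and $v=u_B-u_0$. The noise drops out of the expected inner product, so
$$\frac{\mathbb EF(u_B)-F(u_0)}{B\eta}\le-a^2+aD+\frac\gamma2Y^2+5\theta(a+b)Y.$$
Since $\gamma\le4\theta$, we have $\gamma Y^2=(\omega+\sqrt\gamma(a+D))^2\le\omega^2+C\sqrt\theta S^2$. Since $\gamma\ge\theta$, we have $Y\le CS/\sqrt\theta$. The right side is therefore at most
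$$-(1-C\sqrt\theta)a^2+\frac{\omega^2}2+C\sqrt\theta(\omega^2+b^2).$$
For $c_0$ small enough, the coefficient of $a^2$ is negative. Bounding $a^2$ from below by (5) proves (4).

**Summation.** Sum (4) over the windows and use $F\ge f^*$. This gives
$$\Big(1-\frac{\eta\hat L}2-C\varepsilon\Big)\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(u(t))\|^2\le\frac\Delta{\eta T}+\frac{\omega^2}2+C\varepsilon(\omega^2+b^2).\tag{6}$$

If $T<B_0$, treat the whole run as one window, with $\gamma=T\eta\hat L<\theta$. Inequality (5) still holds, since its proof used only $\gamma\le4\theta$. By (3) and $\|\nabla f(x_0)\|^2\le2L\Delta$,
$$a^2\le CL\Delta+C\varepsilon^2b^2\le C\theta\frac{\Delta}{\eta T}+C\varepsilon^2b^2.$$
For small $c_0$, this and (5) again give (6).

Finally, (3) implies
$$\big|\,\|\nabla F(u(t))\|^2-\|\nabla f(x(t))\|^2\big|\le C\varepsilon\big(\|\nabla f(x(t))\|^2+b^2\big).$$
Substituting this and $\hat L\le(1+3\varepsilon)L$ into (6) proves (2). The second bound follows by taking $c_0$ small enough that $C\varepsilon\le1/4$ in (2). ∎

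### Proof of Corollary 1

It suffices to bound the minimum by $H/(\eta T)$. If $\eta LT\le1/2$, this already holds at $x_0$. So assume $\eta LT>1/2$, which gives $b^2\le\Delta/(\eta T)\le2L\Delta$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\min\{1,(2-r/H)_+\}$, and put $\bar f=\chi(f-f^*)$. Its gradient is $\chi'(f-f^*)\nabla f$, which satisfies Assumption 2 everywhere. On the given sublevel set, $\|\nabla f\|^2\le4LH$, and outside it $\nabla\bar f=0$. Hence $\bar f$ is smooth with constant $L+4LH/H=5L$.

Run the recursion for $\bar f$ with the same noise sequence $\zeta(t)$, and let $\bar F$ be its restricted objective. If $\bar F\le H$ at every iterate, the two runs and their gradients coincide. We bound the probability that this fails, using the windows of the previous proof with $5L$ in place of $L$.

In (4) for $\bar F$, the first term on the right is nonpositive, and the second terms sum to at most $C\eta T(\eta L\nu^2+b^2)\le C\Delta$. Thus $\bar F$ at the window endpoints, plus the sum of these terms over the remaining windows, is a nonnegative supermartingale. Its maximal inequality shows that the maximum $M$ of $\bar F$ over the endpoints satisfies $\mathbb P(M\ge\lambda)\le C\Delta/\lambda$.

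Let $Z=\max_{t\le T}\|\eta\sum_{k\le t}\zeta(k)\|$. Doob's inequality gives $L\,\mathbb EZ^2\le4L\eta^2T\nu^2\le4\Delta$. In a window of length $B>1$, Lemma 4 shows that $V=\max_k\|u_k-u_0\|$ satisfies
$$V\le B\eta\big(a+6\hat LV+40\theta(a+b)\big)+2Z.$$
Since $B\eta\hat L\le4\theta$, it follows that $V\le C((a+b)/L+Z)$. Moreover, $a^2\le C(LM+b^2)$ by (3) and $\bar f\ge0$. By (1), every iterate therefore has
$$\bar F\le C(M+\Delta+LZ^2).$$

So the two runs coincide with probability at least $1-C\Delta/H$. By Theorem 1, the average of $\|\nabla\bar f\|^2$ along its run has expectation at most $C\Delta/(\eta T)$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 2

**A good point in the subspace.** Let $u^*$ minimize $F$ over $\|u\|\le2R$, and put $g=\nabla f(x_0+\Phi^\top u^*)$. Optimality gives $\langle\Phi g,u^*\rangle=-2R\|\Phi g\|$, and (3) gives $\|g\|\le2\|\Phi g\|+b$. By convexity,
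$$F(u^*)-f^*\le\langle g,x_0+\Phi^\top u^*-x^*\rangle\le-2R\|\Phi g\|+R\|g\|\le bR.\tag{7}$$

**One step.** Condition on the past at round $t$, and put $a=\|\nabla F(u(t))\|$. We have $\eta\hat L\le3/4$, $5\theta\le1/16$ and $(a+b)(a+\nu)\le2a^2+b^2+\nu^2$. Hence (1) gives
$$\begin{aligned}\mathbb EF(q(t))-F(u(t))&\le-\eta a^2+\tfrac38\eta(a^2+\nu^2)+\tfrac1{16}\eta(2a^2+b^2+\nu^2)\\&\le-\tfrac\eta2a^2+\tfrac\eta2(\nu^2+b^2).\end{aligned}\tag{8}$$

**The potential.** The rest is the usual argument for accelerated methods. Put $\alpha_t=\eta t/2$ and $A_t=\eta t(t+1)/4$. Then
$$A_t=A_{t-1}+\alpha_t,\qquad\alpha_t^2\le\eta A_t,\qquad A_tu(t)=A_{t-1}q(t-1)+\alpha_tz(t-1).$$
By convexity and the last identity,
$$A_{t-1}\big[F(u(t))-F(q(t-1))\big]+\alpha_t\big[F(u(t))-F(u^*)\big]\le\alpha_t\langle\nabla F(u(t)),z(t-1)-u^*\rangle.$$
Define $P_t=A_t[F(q(t))-F(u^*)]+\frac12\|z(t)-u^*\|^2$. Expanding the square, and using the preceding inequality and (8),
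$$\mathbb EP_t-P_{t-1}\le A_t\big[\mathbb EF(q(t))-F(u(t))\big]+\frac{\alpha_t^2}2(a^2+\nu^2)\le\eta A_t(\nu^2+b^2).$$
Since $P_0\le2R^2$, summation gives
$$\mathbb EF(q(T))-F(u^*)\le\frac{8R^2}{\eta T^2}+\eta T(\nu^2+b^2)\le\frac{16LR^2}{T^2}+\frac{9R(\nu+b)}{\sqrt T}.$$
Adding (7) completes the proof. ∎

## Appendix D. Proofs of the Optimality Results

### Proof of Theorem 3

(a) We may assume $\rho>0$. Let $e\in\ker\Phi$ be a unit vector with $re\in\mathcal G$, where $0<r\le LR$. Let $J$ be the Huber function
$$J(y)=\begin{cases}Ly^2/2,&|y|\le r/L,\\ r|y|-r^2/(2L),&|y|>r/L.\end{cases}$$
The functions $f_\pm(x)=J(\langle e,x-x_0\rangle\pm R)$ belong to $\mathcal F$ and have minimum value zero. Give all devices the same one of these functions. Every message is then zero, so the law of $\hat x$ does not depend on the sign.

Since $J$ is even and convex,
$$f_+(x)+f_-(x)\ge2J(R)=2rR-r^2/L\qquad\text{for all }x.\tag{9}$$
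One of the two expected errors is thus at least $rR-r^2/(2L)$. Taking the supremum over admissible $(e,r)$ proves (a).

(b) The function $F$ is convex and $L\|\Phi\|^2$-smooth. Gradient descent therefore satisfies the standard bound $F(u(t+1))\le F(u)+\|u\|^2/(2\eta t)$ for every $u$. Hence $F(u(t))\to\inf F$.

For each integer $k\ge1$, let $u_k$ minimize $F$ over $\|u\|\le k$. Put $x_k=x_0+\Phi^\top u_k$ and $g_k=\nabla f(x_k)$. Optimality gives $\langle\Phi g_k,u_k\rangle=-k\|\Phi g_k\|$. A convex $L$-smooth function satisfies [21, Theorem 2.1.5]
$$f^*\ge f(x_k)+\langle g_k,x^*-x_k\rangle+\|g_k\|^2/(2L).$$
Therefore
$$0\le\inf F-f^*\le-k\|\Phi g_k\|+R\|g_k\|-\frac{\|g_k\|^2}{2L}.$$
It follows that $\|g_k\|\le2LR$ and $\Phi g_k\to0$. A subsequence of $(g_k)$ converges to some $h\in\mathcal G\cap\ker\Phi$, and
$$\inf F-f^*\le R\|h\|-\|h\|^2/(2L)\le E^*.\qquad∎$$

### Proof of Corollary 2

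We use the Garnaev–Gluskin lower bound on Gelfand widths (see [24]): for $Q<d$, the kernel of every $Q\times d$ matrix contains a unit vector $e$ with $\|e\|_1^2\le C_1K_Q$.

Take $\mathcal G=\{h:\|h\|_1\le\sqrt s\|h\|+\tau\}$. It contains $re$ for every finite $r\in[0,\varrho]$. The bound on function values follows from Theorem 3(a) and $E^*\ge\rho R/2$.

For the gradient bound, use $f_\pm$ with $r=\min\{\varrho,\sqrt{2L\Delta}\}$ and with $r/L$ in place of $R$. Then $f_\pm(x_0)\le\Delta$. At every point, at least one of $\nabla f_+$ and $\nabla f_-$ has norm $r$. So one of the two expected squared norms is at least $r^2/2$. ∎

### The noise lower bound in Remark 1

Let $\Phi$ have the RIP, and suppose $0<r:=\nu/\sqrt T\le LR$. Use $f_\pm$ with $e=e_1$, so that the gradients are $1$-sparse. Let the gradients be exact, and let $w(t)=\beta_t\Phi e_1$ with independent $\beta_t\sim\mathcal N(0,\nu^2/2)$. Then Assumption 3 holds.

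The derivatives of $f_+$ and $f_-$ differ by at most $2r$, so the laws of the two transcripts have Kullback–Leibler divergence at most $4Tr^2/\nu^2=4$. Their total variation distance is therefore at most $1-c$. By (9), every server has expected error at least $c\nu R/\sqrt T$ on one of the two functions.
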